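# Information Gain at Merging Modes in Bayesian Design of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the posterior of a nonlinear experiment is multimodal, the expected information gain can be approximated with one Gaussian per mode. The gain is an average over all data, including those for which two modes merge. We determine what these data contribute. For almost every polynomial model of degree at least three with as many outputs as parameters, both the gain and its multimodal Laplace approximation contain a term of order $m^{-1/4}$, where $m$ is the number of observations. Each term is a universal constant times the same explicit integral over the folds of the model. The constants differ, so in the presence of folds the approximation error has exact order $m^{-1/4}$ rather than $1/m$. Under a Gaussian prior this applies to almost every such model that is not globally identifiable. A model-independent extrapolation removes the term. Importance sampling from the Gaussian mixture is much less effective: near a generic cusp, its bias with $N$ inner samples is at least $c\,m^{-1/4}(\log N)^{-3/4}$, until $\log N$ reaches a power of $m$.

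## 1 Introduction

Bayesian optimal experimental design ranks experiments by their expected information gain, the mean Kullback–Leibler divergence of the posterior from the prior [1]. This is a nested integral, and sampling it directly is expensive [2]. The inner integral is therefore often replaced by a Laplace approximation [3], or sampled with a Laplace proposal [4].

Long [5] extended both devices to multimodal posteriors. The multimodal Laplace approximation (MLA) places a weighted Gaussian at each mode. Its error is stated in [5, Theorem 1] to be $O(1/m)$. Multimodal nested importance sampling (MNIS) uses the same mixture as a proposal, and is meant to remove the remaining bias with few inner samples.

The existing error analysis of such mixtures concerns fixed data. The strongest result we know is due to Egéa, Gu, Rudolf and Sprungk [6], who extend [7]. They prove a Hellinger error of order $m^{-1/2}$ and, under further conditions, asymptotic efficiency of the importance sampler. They assume separated modes and uniformly positive definite scaled Hessians.

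Degenerate minima of a fixed phase function are treated by Watanabe [8] and by Ievlev [9], whose examples include a fold. Brosse and Dalalyan [10] expand Gaussian-smoothed densities in layers near boundaries and corners. For the information gain itself, the logarithmic and constant terms in identifiable models are due to Clarke and Barron [11]. The entropy lost by a many-to-one map, which changes the constant term, is studied in [12].

These results do not say what happens when the data are averaged across the places where the number of modes changes. We ask how much these places contribute to the expected information gain, and whether MLA and MNIS capture that contribution. There are three answers.

1. The contribution is $\kappa A m^{-1/4}$, where $\kappa\approx2.57$ is universal and $A$ is an integral over the folds of the model. MLA replaces $\kappa$ by $\kappa_1\approx1.58$ (Theorem 1). An extrapolation with the weight $\kappa/\kappa_1$ removes the difference.
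2. The hypotheses hold for almost every polynomial model of a given degree at least three. Under a Gaussian prior, non-identifiability generically forces $A>0$ (Theorem 2).
3. MNIS can need exponentially many inner samples to match the extrapolation, which uses none (Theorem 3).

Folds and cusps go back to Whitney [13], and the inverse square root density at a fold is familiar from optical caustics [14].

Section 2 defines the quantities and states the assumptions. Section 3 treats MLA, and Section 4 treats MNIS. Section 5 gives two examples, including the first test model of [5].

## 2 Expected information gain and its approximations

Fix a design and consider observations $y_i=g(\theta)+\epsilon_i$, $i=1,\dots,m$, with independent Gaussian errors. The model $g:\mathbb R^d\to\mathbb R^d$ is a polynomial map. The prior density $p$ is either standard Gaussian on $\Theta=\mathbb R^d$ or uniform on a bounded open box $\Theta$. After whitening the noise, the sample mean is the sufficient statistic
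$$Y=X+\sigma Z,\qquad X=g(\theta),\qquad Z\sim\mathcal N(0,I_d),\qquad \sigma=m^{-1/2}.$$
If $q_\sigma$ is the density of $Y$, the expected information gain is
$$I=-\mathbb E\log q_\sigma(Y)-\tfrac d2\log(2\pi e\sigma^2).\tag{1}$$

Put $\Phi(t)=|Y-g(t)|^2/(2\sigma^2)-\log p(t)$. A *mode* is a critical point $t_i\in\Theta$ of $\Phi$ with positive definite Hessian $H_i$. We assume that all modes are found. Set
$$a_i=\frac{\sigma^{-d}e^{-\Phi(t_i)}}{\sqrt{\det H_i}},\qquad w_i=\frac{a_i}{\sum_j a_j},\qquad r_i=\frac{|Y-g(t_i)|^2}{2\sigma^2},$$
and
$$\log\tilde q(Y)=-d\log\sigma-\sum_iw_i\Big[\log w_i+\tfrac12\log\det H_i-\log p(t_i)\Big]=\log\sum_ia_i+\sum_iw_ir_i.\tag{2}$$
If there is no mode, put $\tilde q=1$. The mean of the estimator in [5, Algorithm 1], which uses normalized weights, is
$$I_{MLA}=-\mathbb E\log\tilde q(Y)-\tfrac d2\log(2\pi e\sigma^2).\tag{3}$$

Let $J=\det Dg$. The density of $X$ is $q(y)=\sum_{t\in\Theta,\,g(t)=y}p(t)/|J(t)|$. The noise-free counterpart of (3) is
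$$I_0=-\mathbb E\log q(X)-\tfrac d2\log(2\pi e\sigma^2).\tag{4}$$

Let $\Sigma=\{t\in\overline\Theta:J(t)=0\}$ and $F=|\operatorname{adj}(Dg)^\top\nabla J|$, where $\operatorname{adj}$ is the adjugate. A point of $\Sigma$ is a *fold* if $F>0$ there.

At a fold, $Dg$ has rank $d-1$. Let $k$ and $n$ be unit vectors spanning the kernels of $Dg$ and $Dg^\top$, and let $\Pi$ be the product of the nonzero singular values. Then $\operatorname{adj}(Dg)=\pm\Pi kn^\top$, and so $k\cdot\nabla J=\pm\Pi\, n\cdot D^2g(k,k)$. Choosing the sign of $n$, we can write
$$\tfrac12D^2g(k,k)=\alpha(n+\beta),\quad \alpha>0,\quad\beta\perp n,\qquad |k\cdot\nabla J|=2\alpha\Pi,\qquad F=2\alpha\Pi^2.\tag{5}$$

We make three assumptions, which Theorem 2 shows to be generic.

- **(A1)** The top-degree homogeneous part of $g$ vanishes only at the origin.
- **(A2)** There are $\gamma,M>0$ such that $\int|J|^{-b}|\nabla J|^{-\gamma}(1+|t|)^{-M}dt<\infty$ for every $b\in[0,1)$.
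- **(A3)** There is a closed semialgebraic set $B$ of dimension at most $d-2$ (empty if $d=1$) such that every $t\in\Sigma\setminus B$ is a fold and satisfies $g(t)\notin g(\Sigma\setminus\{t\})\cup g(\partial\Theta)$.

Cusps, higher singularities and crossings of fold images are allowed in $B$. With $dS$ the surface measure (counting measure if $d=1$), define
$$d\mathcal A=\frac{p\sqrt{2F}}{|\nabla J|}\,dS\quad\text{on }\Sigma\setminus B,\qquad A=\mathcal A(\Sigma\setminus B).\tag{6}$$

We use the following standard facts.

- **(F1)** A positive semialgebraic function of $s>0$ is at least $s^C$ for small $s$. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. If a semialgebraic subset of $\mathbb R^a\times\mathbb R^{a'}$ has dimension at most $a+l$, its fibre over almost every point of $\mathbb R^a$ has dimension at most $l$ [15].
- **(F2)** The number of nondegenerate solutions of a square polynomial system is bounded in terms of its degrees (Bézout). In particular, the number of modes is bounded.
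- **(F3)** The part of a fixed $l$-dimensional semialgebraic set in a ball of radius $R$ is covered by $C(R/s)^l$ balls of radius $s\le R$ [16].
- **(F4)** For a polynomial $P$ of degree at most $l$ on a ball, the set $\{|P|\le\varepsilon\sup|P|\}$ has relative volume at most $C_{d,l}\,\varepsilon^{1/l}$ [17].

## 3 Multimodal Laplace approximation at merging modes

The model $g(t)=t^2$ with a flat prior illustrates the effect. Rescale by $t=\sigma^{1/2}u$ and $Y=\sigma x$, and let $\varphi$ be the standard normal density. Up to a common factor, $q_\sigma$ and $\tilde q$ become
$$f(x)=\int_{\mathbb R}\varphi(x-u^2)\,du,\qquad f_1(x)=\begin{cases}x^{-1/2},&x>0\ \text{(two modes)},\\ (2|x|)^{-1/2},&x<0\ \text{(one mode)}.\end{cases}$$
Their logarithms differ by order one when $x$ is of order one. Such data have probability of order $\sigma^{1/2}=m^{-1/4}$. Theorem 1 shows that these two functions govern the general case.

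**Theorem 1.** *Under (A1)–(A3), $A$ is finite, and there is $\delta>0$ such that*
$$I=I_0+\kappa A\,m^{-1/4}+O(m^{-1/4-\delta}),\qquad I_{MLA}=I_0+\kappa_1A\,m^{-1/4}+O(m^{-1/4-\delta}).$$
*The constants depend on neither the dimension, the model nor the prior:*
$$\kappa=2\int_{\mathbb R}\frac{f'(x)^2}{f(x)}\,dx>1.79,\qquad \kappa_1=(\pi+\log2)\frac{2^{-1/4}\,\Gamma(3/4)}{\sqrt{2\pi}}=1.576\ldots$$

Quadrature gives $\kappa\approx2.57$. This value is not used in any proof.

*Proof.* Put $\Delta=\log q(X)-\log q_\sigma(Y)$ and $\Delta_1=\log q(X)-\log\tilde q(Y)$. Then $I-I_0=\mathbb E\Delta$ and $I_{MLA}-I_0=\mathbb E\Delta_1$.

Let $\ell=\log(1/\sigma)$, and let $\eta>0$ be sufficiently small. Positive constants $C,c$ may change from line to line. Those in exponents do not depend on $\eta$. We use three abbreviations:

- $U\lesssim V$ means $U=O(\sigma^{-\varepsilon}V)$ for every $\varepsilon>0$.
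- $O^*(V)$ means $O(\sigma^{-C\eta}V)$.
- An error, or an event, is *negligible* if its size, or its probability, is $\lesssim\sigma^{1/2+\eta}$.

We prove both expansions up to negligible errors, which gives $\delta=\eta/4$.

For $b<1$ and $R\ge1$, assumption (A2) gives
$$\operatorname{vol}\{|t|\le R,\ |J|\le h\}\le C_bR^Ch^b,\qquad \Pr(|J(\theta)|\le h)\le C\int_{|J|\le h}\sqrt p\,dt\le C_bh^b.\tag{7}$$
The area formula and (F2) give
$$\Pr(X\in E,\ |J(\theta)|\ge h)\le C\operatorname{vol}(E)/h.\tag{8}$$

**Step 1: Negligible events can be discarded.** We first control nearly singular Hessians. For data $Y=y$, let $\mu(y,\sigma)=\min(1,\min_i\det H_i)$. This function is positive and semialgebraic. By (F1) it satisfies an equation $P(y,\sigma,\mu)=0$, with $P$ a nonzero polynomial. After dividing by a power of $\mu$, we may assume that $P(y,\sigma,0)\not\equiv0$. Then
$$|P(y,\sigma,0)|\le C(1+|y|)^C\mu(y,\sigma).$$
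For small $\sigma$, some coefficient of $P(\cdot,\sigma,0)$ has modulus at least $\sigma^C$. Apply (F4) on $|y|\le R$, and use $q_\sigma\le\sigma^{-d}$ and $\Pr(|Y|>R)\le C/R$. Taking $R$ to be a small power of $1/\varepsilon$ gives
$$\Pr(\mu\le\varepsilon)\le C\sigma^{-C}\varepsilon^c.\tag{9}$$
Hence the complement of
$$\Omega_0=\{|\theta|\le\ell,\ |Z|\le\ell,\ \mu\ge e^{-\ell^2}\}$$
has probability smaller than every power of $\sigma$.

All modes satisfy $|t_i|\le C(1+|Y|)$. For the Gaussian prior this holds because (A1) makes $t\cdot\nabla\Phi(t)$ positive for larger $t$. The first expression in (2) therefore gives
$$|\log\tilde q(Y)|\le C\big(\ell+|Y|^2+\log(1/\mu)\big).$$

Next, $\Pr(q_\sigma(Y)\le\varepsilon)\le C\varepsilon R^d+C/R$ for every $R\geq1$, and the same holds for $q(X)$. Finally, $\operatorname{vol}\{q\ge T\}\le1/T$, so (7) and (8) give $\Pr(q(X)\ge T)\le CT^{-1/4}$.

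Thus $\log q(X)$, $\log q_\sigma(Y)$ and $\log\tilde q(Y)$ have $L^\nu$ norms $O(\ell)$ for every finite $\nu$. By Hölder's inequality, a negligible event contributes a negligible amount to $\mathbb E\Delta$ and $\mathbb E\Delta_1$.

**Step 2: Separated modes.** Work on $\Omega_0$. For a cutoff $\lambda\in\{\ell^2,\sigma^{-\eta}\}$, put
$$W=\{t\in\Theta:|g(t)-X|\le\sigma\lambda\}.$$
By (A1), $W\subset\{|t|\le C\ell\}$. Outside $W$ we have $|Y-g(t)|\ge\sigma(\lambda-\ell)$. Also $q(X)\ge p(\theta)/|J(\theta)|\ge e^{-\ell^2}$. Therefore
$$(2\pi\sigma^2)^{-d/2}\int_{\Theta\setminus W}e^{-\Phi}dt+\sum_{t_i\notin W}a_i(1+r_i)\le e^{-\lambda^2/4}q(X).\tag{10}$$

Suppose that $\operatorname{dist}(X,g(\partial\Theta))>\sigma\lambda$. Let $t\in W$ satisfy $|J(t)|\ge\lambda^{C_0}\sigma^{1/2}$, with $C_0$ large. Since $\|Dg(t)^{-1}\|\le\ell^C/|J(t)|$, the map $g$ has a local inverse $\psi$ on the ball of radius $\ell^{-C}J(t)^2$ about $g(t)$. It satisfies $\|D^j\psi\|\le\ell^C|J(t)|^{1-2j}$ for $j=1,2$. The component $U$ of $W$ containing $t$ is thus $\{\psi(X+\sigma z):|z|\le\lambda\}$. It contains exactly one root $t_*$ of $g=X$.

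Put $\varepsilon_*=\lambda^C\sigma/J(t_*)^2$. In the coordinate $z$,
$$\Phi=-\log p(t_*)+\tfrac12|z-Z|^2+O(\varepsilon_*)\ \text{ in }C^2,\qquad J=J(t_*)(1+O(\varepsilon_*)).$$
So $U$ contains exactly one mode $t_i$. At a critical point, a change of coordinates multiplies the Hessian determinant by the squared Jacobian. It follows that both $a_i$ and the contribution of $U$ to $q_\sigma(Y)$ equal
$$\frac{p(t_*)}{|J(t_*)|}(1+O(\varepsilon_*)),\qquad\text{while}\qquad r_i=O(\varepsilon_*),\quad\|H_i^{-1}\|=O(\sigma\varepsilon_*).\tag{11}$$

**Step 3: Parameters away from the critical set.** Put $\tau=\sigma^{1/2-\eta}$ and $\tau_1=\sigma^{1/2-3\eta}$. We show that the event $\{|J(\theta)|\ge\tau_1\}$ contributes negligibly.

Take $\lambda=\ell^2$. Let $K=\{|t|\le C\ell,\ |J|\le\tau\}$, and let $S$ be the closed $\sigma\lambda$-neighbourhood of $g(K\cup\partial\Theta)$.

On $\Omega_0\cap\{X\notin S\}$, Step 2 applies to every component of $W$. Given $X$, a root $t_*$ equals $\theta$ with probability $p(t_*)/(|J(t_*)|q(X))$. So (2), (10) and (11) give, up to a negligible error,
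$$|\Delta|+|\Delta_1|\lesssim\mathbb E\big[\sigma J(\theta)^{-2}\mathbf 1_{|J(\theta)|>\tau}\,\big|\,X\big].$$
By (7), the right side has mean $\lesssim\sigma/\tau=\sigma^{1/2+\eta}$.

To bound the volume of $S$, take a maximal $\tau$-separated subset of $K$. By (7), it has $\lesssim\tau^{1-d}$ points. Consider one of them, with singular values $s_1,\dots,s_d$ of $Dg$. The image of the $\tau$-ball about it, enlarged by $\sigma\lambda\le\tau^2$, lies in a box with sides $\lesssim\tau(s_j+\tau)$. This box has volume $\lesssim\tau^d(|J|+\tau)\lesssim\tau^{d+1}$.

The neighbourhood of $g(\partial\Theta)$ has volume $\lesssim\sigma$. Hence $\operatorname{vol}(S)\lesssim\tau^2$, and (8) gives
$$\Pr(X\in S,\ |J(\theta)|\ge\tau_1)\lesssim\tau^2/\tau_1=\sigma^{1/2+\eta}.$$

**Step 4: A tube around the folds.** Let $\Lambda_s=\{t:|t|\le1/s,\ \operatorname{dist}(t,B)\ge s\}$ and $\Sigma_s=\Sigma\cap\Lambda_s$. For small $s$ and $t_0\in\Sigma_s$,
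$$F(t_0)\ge s^C,\qquad\operatorname{dist}(g(t_0),g(\partial\Theta))\ge s^C,\qquad\inf_{t\in\overline\Theta,\ |t-t_0|\ge s}\big(|g(t)-g(t_0)|+|J(t)|\big)\ge s^C.\tag{12}$$
Indeed, the infimum of each left side over $\Sigma_s$ is positive, by (A3), compactness and the properness of $g$. It is semialgebraic in $s$, so (F1) applies. Consequently $\alpha$, $|\nabla J|$ and the nonzero singular values at $t_0$ lie between $s^C$ and $s^{-C}$. Also $|\beta|\le s^{-C}$ and $\operatorname{dist}(t_0,\partial\Theta)\ge s^C$.

Consider the vector field $V=\operatorname{adj}(Dg)\operatorname{adj}(Dg)^\top\nabla J/F^2$. It satisfies $V\cdot\nabla J=1$, and it equals $k/(k\cdot\nabla J)$ at folds. Within distance $s^C$ of $\Sigma_s$, it is $O(s^{-C})$ together with its first two derivatives.

Let $T(t_0,j)$ be its flow, so that $J(T(t_0,j))=j$. If $C_1$ is large and $h\le s^{C_1}$, then $T$ maps $\Sigma_s\times(-h,h)$ injectively onto a tube $\mathcal T(s,h)\subset\Theta$. In this tube,
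$$p(t)\,dt=(1+O(s^{-C}h))\,\frac{p(t_0)}{|\nabla J(t_0)|}\,dS(t_0)\,dj.\tag{13}$$

The tube contains every $t\in\Theta\cap\Lambda_{2s}$ with $|J(t)|<h$. To see this, note that (F1) gives $|J|\ge r^C$ on $\{t\in\overline\Theta:|t|\le1/r,\ \operatorname{dist}(t,\Sigma)\ge r\}$. Take $r$ to be a high power of $s$, and then take $C_1$ large. Such a point $t$ lies within $r$ of $\Sigma_{3s/2}$, and the flow carries it back to $\Sigma_s$.

We next show that there is $c_0>0$ such that, for all $b<1$ and $\nu\ge0$,
$$\mathbb E\big[(1+|\theta|)^\nu;\ |J(\theta)|\le h,\ \theta\notin\Lambda_s\big]\le C_{b,\nu}\,h^bs^{c_0}\qquad(h,s\le1).\tag{14}$$
The parts where $|\theta|>1/s$ or $|\nabla J|\le s^{1/2}$ are bounded directly by (A2). In the remaining part, $\theta$ is within $s$ of $B$, and some partial derivative of $J$ has modulus at least $(s/d)^{1/2}$. On a coordinate line, $J$ has boundedly many intervals of monotonicity. So this part meets a ball of radius $2s$ in volume at most $Cs^{d-1}hs^{-1/2}$. By (F3), its volume inside $|t|\le R$ is at most $CR^{d}hs^{1/2}$. Summing over shells against the prior proves (14).

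Apply (13) and (14) to the tube of height $(s/2)^{C_1}$ over $\Sigma_{s/2}\setminus\Sigma_s$, which avoids $\Lambda_{2s}$. Take $b$ close to $1$ and sum over dyadic $s$. Since $F$ grows polynomially,
$$\int_{\Sigma\setminus(B\cup\Sigma_s)}(1+|t|)^\nu\,d\mathcal A\le C_\nu s^{c_0/2}.\tag{15}$$
In particular, $A$ and $\int\sqrt F\,d\mathcal A$ are finite.

From now on, let $s=\sigma^{4\eta/c_0}$ and $\mathcal T=\mathcal T(s,\tau_1)$. By (14), the event $\{|J(\theta)|<\tau_1,\ \theta\notin\mathcal T\}$ is negligible. Only the event $\theta\in\mathcal T$ remains.

**Step 5: The posterior in the tube.** Work on $\Omega_0$ with $\lambda=\sigma^{-\eta}$, and let $\theta=T(t_0,j)\in\mathcal T$. Use the quantities (5) at $t_0$, and put
$$u_0=\frac{j}{\sqrt{2\sigma F}},\qquad\zeta=n\cdot Z,\qquad x=u_0^2+\zeta,\qquad\omega=p(t_0)\sqrt{\frac2{\sigma F}}.$$
Given $\theta$, the variable $\zeta$ is standard normal. Introduce coordinates $(u,v)\in\mathbb R\times n^\perp$ by
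$$t=t_0+\sqrt{\sigma/\alpha}\;u\,k+\sigma\,Dg(t_0)^+(v-u^2\beta),\tag{16}$$
where $+$ denotes the pseudo-inverse. The Jacobian of this change of variables is the constant $\sigma^{d-1/2}\sqrt{2/F}$.

Let $\mathcal U=\{|u|,|v|\le\sigma^{-C'\eta}\}$, with $C'$ a large constant. On $\mathcal U$, Taylor's formula gives
$$\frac{g(t)-g(t_0)}\sigma=u^2n+v+O^*(\sigma^{1/2})\quad\text{in }C^2.\tag{17}$$
Since $\theta=t_0+jk/(k\cdot\nabla J)+O^*(\sigma)$, its coordinates are $u=\pm u_0+O^*(\sigma^{1/2})$ and $v=O^*(1)$. Hence, for some $v_0=O^*(1)$,
$$\Phi=-\log p(t_0)+\tfrac12(x-u^2)^2+\tfrac12|v-v_0|^2+O^*(\sigma^{1/2})\quad\text{in }C^2(\mathcal U).\tag{18}$$

We now locate the rest of $W$. Every $t\in W$ has $e_t:=|g(t)-g(t_0)|=O^*(\sigma)$. Let $r$ be a high power of $s$.

Suppose first that $t=t_0+\rho k+z$, with $z\perp k$ and $|t-t_0|\le r$. Taylor's formula, orthogonally to $n$ and along $n$, gives
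$$s^C|z|\le e_t+s^{-C}(\rho^2+|z|^2),\qquad\alpha\rho^2\le e_t+s^{-C}r(|z|+\rho^2).$$
These imply $\rho^2+|z|=O^*(\sigma)$. So $t\in\mathcal U$ if $C'$ is large.

If instead $|t-t_0|>r$, then (12), with $r$ in place of $s$, gives $|J(t)|\ge\sigma^{C\eta}$. It also gives $\operatorname{dist}(X,g(\partial\Theta))>\sigma\lambda$. So $W\setminus\mathcal U$ consists of boundedly many components of the kind described in Step 2. They contribute $O^*(1)$ to each of $q(X)$, $q_\sigma(Y)$ and $\sum a_i(1+r_i)$.

Impose the further conditions
$$p(\theta)\ge\sigma^{8\eta},\qquad|u_0|\ge\sigma^\eta,\qquad|x|\ge\sigma^{4\eta},\qquad\zeta^2\le8\eta\ell.\tag{19}$$
Within $\Omega_0\cap\{\theta\in\mathcal T\}$, they fail only on a negligible event. For the first two this follows from (7), using $F(t_0)\lesssim1$ for the second. The last two fail with conditional probability $O(\sigma^{4\eta})$, and $\Pr(\theta\in\mathcal T)\lesssim\tau_1$.

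Under (19), the contributions of $\mathcal U$ are as follows, with relative errors $O^*(\sigma^{1/2})$.

- By (17), the equation $g=X$ has exactly two roots in $\mathcal U$, near $u=\pm u_0$. They contribute $\omega/|u_0|$ to $q(X)$.
- By (18), $\mathcal U$ contributes $\omega f(x)$ to $q_\sigma(Y)$.
- If $x>0$, there are two modes, near $(\pm\sqrt x,v_0)$. Each has $a_i=\omega/(2\sqrt x)$ and $r_i=O^*(\sigma^{1/2})$.
- If $x<0$, there is one mode, near $(0,v_0)$. It has $a_i=\omega e^{-x^2/2}/\sqrt{2|x|}$ and $r_i=x^2/2+O^*(\sigma^{1/2})$.

To justify the count of modes, consider the main term of (18). Its gradient is at least $c\min(1,|x|)$ times the distance to its critical set. At its critical points, the Hessian eigenvalues have modulus at least $\min(1,2|x|)$. Its third derivatives are $O^*(1)$. So a $C^2$ perturbation of size $O^*(\sigma^{1/2})$ preserves the number and types of critical points, and moves them by $O^*(\sigma^{1/2})$.

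By (19), the listed contributions to $q$, $q_\sigma$ and $\sum a_i$ are all at least $\sigma^{-1/2+C\eta}$. They therefore dominate those of $W\setminus\mathcal U$. Using (2) and (10), we obtain
$$\Delta=-\log|u_0|-\log f(x)+O^*(\sigma^{1/2}),\qquad\Delta_1=-\log|u_0|-\log f_1(x)+O^*(\sigma^{1/2}).\tag{20}$$

**Step 6: Integration over the tube.** On $\{\theta\in\mathcal T\}$, the main terms of (20) have all $L^\nu$ norms $O(\ell)$. This follows from (7), from the normality of $\zeta$, and from the bound $|\log f(x)|\le C(1+\zeta^2+\log(1+u_0^2))$. We may therefore restore the discarded events in their expectations.

Define
$$G(u)=-\log|u|-\mathbb E\log f(u^2+\zeta),$$
and define $G_1$ in the same way from $f_1$. Since $f(x)=x^{-1/2}(1+O(1/x))$ as $x\to\infty$, both functions are integrable and are $O(u^{-2})$ at infinity. Substitute $j=\sqrt{2\sigma F}\,u$ in (13). Up to a negligible error,
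$$\mathbb E\Delta=\sigma^{1/2}\int_{\Sigma_s}\int_{|u|<\sigma^{-3\eta}/\sqrt{2F}}G(u)\,du\,d\mathcal A.$$
Extending the inner integral to $\mathbb R$ costs $O(\sigma^{1/2+3\eta})$. By (15), extending the outer integral to $\Sigma\setminus B$ costs $O(\sigma^{1/2+2\eta})$. The same holds for $\Delta_1$. This proves the expansions, with $\kappa=\int G$ and $\kappa_1=\int G_1$.

**Step 7: The constants.** We have
$$G_1(u)=\tfrac12\mathbb E\log|1+\zeta/u^2|+\tfrac12\log2\cdot\Pr(\zeta<-u^2).$$
Also $\int_{\mathbb R}\log|1+z/u^2|\,du=2\pi\sqrt{z_+}$ for real $z$. Hence $\kappa_1=(\pi+\log2)\,\mathbb E\sqrt{\zeta_+}$, which is the stated value.

For $\kappa$, integrating $\partial_u[u\varphi(x-u^2)]$ over $u$ shows that $f''+xf'+f/2=0$. Thus
$$\int_{-\infty}^xf=2\big(f'(x)+xf(x)\big).$$
Integrate by parts, using this identity, the expansion of $f$, and $f'(x)=O(x^{-3/2})$. As $R\to\infty$,
$$\int_{-\infty}^Rf\log f=-\sqrt R\log R+2\sqrt R-2\int_{\mathbb R}\frac{f'^2}f+o(1).$$
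The left side differs from $\int_{u^2\le R}\mathbb E\log f(u^2+\zeta)\,du$ by $O(R^{-1/2}\log R)$. The first two terms on the right equal $-\int_{u^2\le R}\log|u|\,du$. Hence $\kappa=2\int f'^2/f$.

Finally, the Cauchy–Schwarz inequality on $(-\infty,0)$ gives $\kappa\ge f(0)^2/f'(0)$. Here
$$f(0)=\frac{2^{-3/4}\Gamma(1/4)}{\sqrt{2\pi}}>0.860,\qquad f'(0)=\mathbb E\sqrt{\zeta_+}<0.412,$$
so $\kappa>1.79$. $\square$

The remainder $O(1/m)$ stated in [5] therefore fails for $I_{MLA}$ whenever $A>0$. The next theorem shows that this is the typical multimodal situation.

**Theorem 2.** *Fix $d\ge1$, $D\ge3$ and the prior. For Lebesgue-almost every polynomial map $g$ of degree at most $D$, assumptions (A1)–(A3) hold, and $A>0$ if $J$ has a zero in $\Theta$. For the Gaussian prior, almost every such $g$ is either a diffeomorphism of $\mathbb R^d$ or satisfies*
$$\lim_{m\to\infty}m^{1/4}(I-I_{MLA})=(\kappa-\kappa_1)A>0.$$

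*Proof.* **(A1).** Vanishing of the top-degree part at a given unit vector imposes $d$ independent linear conditions on $g$. The sphere has dimension $d-1$, so (F1) applies.

**(A3).** Consider the following four configurations.

| Configuration | Dimension of the points | Codimension in $g$ |
|---|---|---|
| $J(t)=F(t)=0$ | $d$ | at least $2$ |
| $J(t)=0$, $t\in\partial\Theta$ | $d-1$ | $1$ |
| $t\ne t'$, $J(t)=J(t')=0$, $g(t)=g(t')$ | $2d$ | $d+2$ |
| $t\ne t'\in\partial\Theta$, $J(t)=0$, $g(t)=g(t')$ | $2d-1$ | $d+1$ |

In the first row, corank at least two has codimension four. At corank one, $F=0$ is a nontrivial linear condition on $D^2g(t)$. The last two rows use the fact that a cubic can have arbitrary values and first derivatives at two distinct points.

By (F1), for almost every $g$ the points $t$ occurring in these configurations form a set of dimension at most $d-2$. Take $B$ to be its closure.

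**(A2).** We take $\gamma=1/2$. Regard $J$ and $\nabla J$ as functions of $P=Dg(t)$ and $Q=D^2g(t)$. The linear map $Q\mapsto\nabla J$ has norm at least $c\|\operatorname{adj}P\|\ge c\,\Pi'$, where $\Pi'$ is the volume spanned by the first $d-1$ rows of $P$.

Integrate $|J|^{-b}|\nabla J|^{-1/2}$ over $|Q|\le1$, and then over the last row of $P$ in the unit ball. The result is at most $C_b\,(\Pi')^{-b-1/2}$. This is locally integrable, because $b+1/2<2$ and $\Pi'$ is a product of distances from successive rows to subspaces of codimension at least two.

Now let the coefficients of $g$ range over a bounded box, and fix those of degree at least three. The linear and quadratic coefficients determine $(P,Q)$ by an affine map whose determinant does not depend on $t$. Its image lies in a ball of radius $C(1+|t|)^D$. By homogeneity, the average of $|J(t)|^{-b}|\nabla J(t)|^{-1/2}$ over the box is at most $C_b(1+|t|)^C$, with the exponent independent of $b$. Fubini's theorem gives (A2) for almost every $g$ and all rational $b$, hence for all $b$.

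**Positivity of $A$.** If $J$ changes sign in $\Theta$, then $\Sigma$ disconnects $\Theta$ and has dimension $d-1$. So $\Sigma\setminus B$ contains a piece of hypersurface, and $A>0$.

Suppose instead that $J\ge0$ on $\Theta$ and that $J$ has a zero there. An arbitrarily small linear perturbation makes $J$ negative at that point. So $g$ lies on the boundary of the semialgebraic set $\{g:J\ge0\text{ on }\Theta\}$, and this boundary has measure zero. The case $J\le0$ is the same.

Finally, if $J$ has no zero in $\mathbb R^d$, then $g$ is a proper local diffeomorphism by (A1). By Hadamard's theorem it is a diffeomorphism. $\square$

The ratio $\kappa/\kappa_1\approx1.63$ is universal, so the leading error can be removed without locating the folds. Theorem 1 gives
$$I=I_0+\frac\kappa{\kappa_1}(I_{MLA}-I_0)+O(m^{-1/4-\delta}).\tag{21}$$

**Algorithm 1** (Extrapolated multimodal Laplace approximation)

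1. Draw $\theta\sim p$ and $Z\sim\mathcal N(0,I_d)$. Set $X=g(\theta)$ and $Y=X+\sigma Z$.
2. Find the modes for $Y$, and compute $\log\tilde q(Y)$ from (2).
3. Find the roots of $g(t)=X$ in $\Theta$, and compute $q(X)$.
4. Record $-\frac\kappa{\kappa_1}\log\tilde q(Y)+\big(\frac\kappa{\kappa_1}-1\big)\log q(X)-\frac d2\log(2\pi e\sigma^2)$.
5. Average over $M$ independent repetitions.

Each repetition needs two multistart searches, where MLA needs one. If the searches find all modes and roots, then (21) and Step 1 give a root mean square error of $O(m^{-1/4-\delta}+M^{-1/2}\log m)$.

## 4 Multimodal nested importance sampling at merging modes

MNIS estimates $q_\sigma(Y)$ in (1) by importance sampling, with $N$ independent draws from $Q=\sum_iw_i\,\mathcal N(t_i,H_i^{-1})$. If there is no mode, we use the prior as the proposal.

Let $R$ be the ratio of this estimate to $q_\sigma(Y)$. Then $\mathbb E[R\mid Y]=1$. Since $R-1-\log R\ge(R/2-\log2)_+$, the bias satisfies
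$$\mathbb E I_{MNIS}-I=\mathbb E(R-1-\log R)\ \ge\ b_{m,N}:=\mathbb E(R/2-\log2)_+.\tag{22}$$
The bias itself can be infinite, for instance when all draws may miss a bounded $\Theta$. We therefore bound $b_{m,N}$, which does not depend on such events.

Call $t_c\in\Theta$ a *bent cusp* if the following hold.

- $J(t_c)=0$ and $\nabla J(t_c)\ne0$.
- For a smooth unit kernel field $k$ along $\Sigma$, the function $k\cdot\nabla J$ on $\Sigma$ vanishes at $t_c$ with nonzero differential.
- $D^2g(t_c)(k,k)\ne0$.

Every Whitney cusp satisfies the first two conditions.

**Theorem 3.** *Assume (A1)–(A3) and $A>0$. There are $c,C,\delta>0$ such that, for all large $m$ and all $2\le N\le\exp(m^\delta)$,*
$$b_{m,N}\ge m^{-1/4}N^{-1/3}e^{-C\sqrt{\log N}}.$$
*If $g$ has a bent cusp, then in the same range*
$$b_{m,N}\ge c\,m^{-1/4}(\log N)^{-3/4}.$$

*Proof.* As in [18], we use a set that is much more likely under the target than under the proposal. Condition on $(\theta,Z)$, and let $P_Y$ be the posterior. For any set $E$, restrict to the event that some draw falls in $E$, and keep only the importance weights of such draws. This gives
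$$\mathbb E[(R/2-\log2)_+\mid\theta,Z]\ge\tfrac12P_Y(E)-NQ(E).\tag{23}$$

Use the notation of Step 5, and let $L=\log N\le\lambda=\sigma^{-\eta}$. Let $\Sigma'\subset\Sigma_s$ lie in a fixed bounded set, and let $1\le x_0\le C\sqrt L$. Consider the event
$$\Omega_0\cap\{\theta\in\mathcal T,\ t_0\in\Sigma',\ x_0\le u_0^2\le x_0+1,\ 0\le\zeta\le1\}.$$
On it, (19) holds and $x_0\le x\le x_0+2$. By (13), its probability is at least $c\,\sigma^{1/2}x_0^{-1/2}\mathcal A(\Sigma')$, less a term smaller than every power of $\sigma$.

Choose the region between the two modes,
$$E=\{|u|\le1/(2\sqrt x),\ |v-v_0|\le1\}.$$
By (18) and the bound $f(x)\le Cx^{-1/2}$,
$$P_Y(E)\ge c\,e^{-x^2/2}.\tag{24}$$

We now bound $Q(E)$. By (10), the modes outside $W$ have total weight $O(e^{-\lambda^2/4})$. The modes in $W\setminus\mathcal U$ are at distance at least $\sigma^{C\eta}$ from $E$, and have covariance $O^*(\sigma^2)$ by (11). Their Gaussians therefore give $E$ mass $O(e^{-\lambda^2/4})$ as well.

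The two remaining modes are $(u_\pm,v_\pm)=(\pm\sqrt x,v_0)+O^*(\sigma^{1/2})$. By (16), the functions
$$u-u_\pm\qquad\text{and}\qquad v-v_\pm-(u-u_\pm)^2\beta$$
are affine in $t$. They are the linearizations of the coordinates at the mode. Under the corresponding Gaussian they are thus centred and jointly normal, with precision matrix $\operatorname{diag}(4x,I_{d-1})+O^*(\sigma^{1/2})$.

On $E$, the first function has modulus at least $\sqrt x-1/(2\sqrt x)-O^*(\sigma^{1/2})$. The second has modulus at least $|\beta|/5-2$. Gaussian tail bounds give
$$Q(E)\le C\min\big(e^{-2x^2+2x},\,e^{-c|\beta|^2}\big)+Ce^{-\lambda^2/4}.\tag{25}$$

For the first assertion, let $\Sigma'$ be a fixed compact subset of $\Sigma\setminus B$ of positive measure. Take $x_0=\sqrt{2L/3}+C$, with $C$ large. Then (24) and (25) give $NQ(E)\le P_Y(E)/4$. By (23),
$$b_{m,N}\ge c\,\sigma^{1/2}x_0^{-1/2}e^{-(x_0+2)^2/2}\ge\sigma^{1/2}e^{-L/3-C\sqrt L}.$$

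For the second assertion, take $x_0=1$. Near the cusp, (5) and (6) give
$$\alpha\asymp|k\cdot\nabla J|,\qquad d\mathcal A\asymp\alpha^{1/2}\,dS,\qquad\alpha|n+\beta|\asymp1.$$
Let $\Sigma'$ consist of the points of $\Sigma_s$ near $t_c$ with $\alpha\le c_1L^{-1/2}$. If $c_1$ is small, then $|\beta|^2$ exceeds a large multiple of $L$ on $\Sigma'$. So $NQ(E)\le P_Y(E)/4$, and the right side of (23) is at least a positive constant.

The function $k\cdot\nabla J$ is a local coordinate on $\Sigma$. Hence (15) and $L\le\sigma^{-\eta}$ give
$$\mathcal A(\Sigma')\ge cL^{-3/4}-O(\sigma^{2\eta})\ge\tfrac c2L^{-3/4}.$$
Thus $b_{m,N}\ge c\,\sigma^{1/2}L^{-3/4}$. $\square$

Suppose that $g$ has a bent cusp, and let $\varepsilon>0$ be small. To reach bias $m^{-1/4-\varepsilon}$, MNIS needs $N\ge\exp(c\,m^{4\varepsilon/3})$ inner samples. Algorithm 1 reaches this bias without inner sampling.

Theorem 3 also bears on the constant $C_2$ in the bias term $C_2/N$ of [5, Theorem 2]. That constant equals $\frac N2\mathbb E(R-1)^2$, and $(R-1)^2\ge(R/2-\log2)_+$. Taking $N=\lfloor\exp(m^\delta)\rfloor$ shows that $C_2\ge\exp(m^\delta/2)$ for large $m$ whenever $A>0$.

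## 5 Examples

### 5.1 The model of quadratic monomials

The first test model of [5] is
$$g(\theta)=\big(\xi\theta_1^2,\ (1-\xi/2)\theta_2^2,\ \theta_3^2\big),$$
with design $0<\xi<2$, noise variance $\sigma_e^2$, and a uniform prior on $(-10,10)^3$. Its symmetry violates (A3), but it is a product of three scalar models.

After whitening, each factor has the form $ct^2/\sigma_e$. It satisfies (A1)–(A3), with $A=\frac1{20}\sqrt{\sigma_e/c}$. The gain $I$ is additive over the factors. So is $\log\tilde q$, except when some factor has no mode. That event has probability $O(\sigma)$ and can be discarded by Step 1. Therefore
$$I-I_{MLA}=(\kappa-\kappa_1)\frac{\sqrt{\sigma_e}}{20}\Big(\frac1{\sqrt\xi}+\frac1{\sqrt{1-\xi/2}}+1\Big)m^{-1/4}+O(m^{-1/4-\delta}).$$

A visible bias of MLA is reported in [5] for $\sigma_e^2=4$. For this noise level, the coefficient of $m^{-1/4}$ is about $0.45$ at $\xi=0.05$ and $0.25$ at $\xi=0.55$. The leading error thus depends on the design, and does not cancel when designs are compared.

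### 5.2 Models with a cusp

Let $d\ge2$, let $0\in\Theta$, and consider
$$g(t)=(t_1t_2,\ t_2+t_1^2,\ t_3,\dots,t_d).$$
Here $J=t_2-2t_1^2$. On $\Sigma$, the kernel is spanned by $(1,-2t_1,0,\dots,0)$, whose inner product with $\nabla J$ is $-6t_1$. At the origin, $D^2g(k,k)=(0,2,0,\dots,0)$. So the origin is a bent cusp.

By the implicit function theorem, a bent cusp persists under small changes of the coefficients. By Theorem 2, the logarithmic bound of Theorem 3 therefore holds for almost every model in a nonempty open set of cubic maps.

## 6 Conclusion

For generic polynomial models with as many outputs as parameters, merging modes contribute $\kappa Am^{-1/4}$ to the expected information gain. MLA recovers only the universal fraction $\kappa_1/\kappa$ of this term, and a fixed extrapolation recovers the rest. Importance sampling from the Laplace mixture reduces the bias slowly, because the mixture puts too little mass between two nearby modes.

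The results assume exact Hessians and a complete mode search. They do not cover non-polynomial models, such as the sensor networks of [5], or models with more outputs than parameters. The exponent $\delta$ is not explicit, and the order of the next term in Theorem 1 remains to be determined.
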